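# Serial PDA Multiuser Detection Need Not Converge: Worst-Case Lower Bounds above −3 dB

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic data association (PDA) detector and the simplified PDA detector of Tan and Rasmussen are fixed-point iterations, and the serial simplified detector has been reported to converge in every experiment. In this paper, it is shown that neither detector has a general convergence guarantee. For every noise variance $0<\sigma^2<1$ and every weighting factor below one, equal-power binary spreading sequences are constructed at arbitrarily light load for which some decisions alternate forever. This happens on an open set of received vectors, with uniform priors and zero initialization. Convergent runs can be exponentially long, and both deciding convergence and computing the limiting decisions are PSPACE-hard. For the serial simplified detector, the threshold $\sigma^2=1$ is sharp among lightly loaded systems with bounded correlation norm. The results are worst-case in the spreading sequences.

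## 1 Introduction

Optimal detection for code-division multiple-access (CDMA) is NP-hard [3], so practical receivers rely on iterations with inexpensive stages. The complexity quoted for such a receiver is normally that of one stage. This figure describes the cost of reaching a fixed point only if the iteration settles quickly.

For classical serial interference cancellation, there are good reasons to expect this. Linear and clipped serial cancellers perform coordinate descent on convex problems [5]. With a hyperbolic tangent decision function and a fixed variance, a serial canceller is a Hopfield network, and every update lowers a free energy [6, 7].

The PDA detector [2] also re-estimates the covariance of the interference. In [1], Tan and Rasmussen derived it from nonlinear minimum mean squared error estimation and simplified it by replacing the covariance with one scalar. They did not claim a convergence guarantee. However, they reported that the unweighted serial version converged in all their experiments, and their steady-state analysis assumes convergence. The survey [4] describes the PDA iteration as not well understood.

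For related message passing algorithms, serial updates have been observed to cure divergence [8], although a statistical physics analysis predicts that they can fail under model mismatch [9]. Symmetric networks can simulate long computations with a clock that eventually runs down [10, 11], and majority networks are PSPACE-hard to predict under block-sequential updates [12]. None of these results applies to the PDA equations, and we know of no earlier proof that either serial PDA detector can fail to converge.

In this paper, both detectors are shown to simulate arbitrary space-bounded computations whenever $0<\sigma^2<1$, that is, whenever $E_b/N_0>1/2$. Endless oscillation, exponentially long runs and PSPACE-hardness follow. For the full PDA, there are also spreading matrices for which oscillation occurs with probability tending to one over the data and the noise.

The mechanism is that variance estimation adds a non-symmetric term to otherwise symmetric couplings. A term of rank one is enough to drive a clock that does not run down. The idea of clocking a symmetric network is taken from [10, 11], and the reduction of weakly coupled units to cubic equations follows the cusp model of [13].

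The spreading sequences are designed, and nothing is claimed about typical random sequences. The oscillating soft values are small, so a fixed stopping tolerance such as the $10^{-3}$ of [1] may end a run whose decisions have not settled.

The paper is organized as follows. Section 2 gives the model. Section 3 constructs a cubic network that simulates a cellular automaton, and Section 4 gives conditions under which a detector follows this network. The conditions are verified for the two detectors in Sections 5 and 6. The lower bounds are collected in Section 7, guarantees are given in Section 8, and Section 9 concludes.

## 2 System Model

Consider $K$ synchronous users with processing gain $N$ and load $\alpha=K/N$. The received vector is $r=Sd+\mathbf n$, where $S=[s_1,\dots,s_K]\in\{\pm1/\sqrt N\}^{N\times K}$, the data $d$ are uniform on $\{\pm1\}^K$, and $\mathbf n$ is Gaussian with covariance $\sigma^2I$. Let $R=S^TS$ and $y=S^Tr$. If $R$ is positive definite, every $y$ arises from some $r$.

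For soft estimates $m\in[-1,1]^K$, put $v_k=1-m_k^2$ and $V=\mathrm{diag}(v_k)$. The PDA detector uses the statistics

$$h_k(m)=s_k^TC_k^{-1}\Big(r-\sum_{j\ne k}s_jm_j\Big),\qquad C_k=\sigma^2I+\sum_{j\ne k}v_js_js_j^T. \tag{1}$$

The simplified PDA detector uses

$$h_k(m)=\frac{y_k-\sum_{j\ne k}R_{kj}m_j}{T(m)},\qquad T(m)=\sigma^2+\frac1N\sum_jv_j. \tag{2}$$

Both start at $m^0=0$ and apply

$$m_k\leftarrow\omega m_k+(1-\omega)G_k(m),\qquad G_k=\tanh h_k. \tag{3}$$

A serial stage updates $k=1,\dots,K$ in turn, with $0\le\omega<1$. A parallel stage updates all users together, and here $0<\omega<1$ is assumed. The state after $t$ stages is $m^t$, and its signs are the decisions. Norms are maximum norms unless indicated otherwise.

Binary sequences with prescribed correlations are obtained as follows. Partition the users into classes and give each user a sign. The associated *pattern matrix* has as entries the products of signs within classes, and zero elsewhere. Let $H$ be the least power of two that is at least the number of users. Giving each class its own row of a Hadamard matrix realizes any pattern matrix with $H$ chips.

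Call a matrix *interior* if it is a convex combination of pattern matrices with positive weight on $I$. An off-diagonal pair of entries can be changed by moving weight from $I$ to a pattern whose only nontrivial class has two users. Concatenating blocks of chips now gives the following.

**Lemma 1.** *Let $\Gamma$ be symmetric with zero diagonal, and let $\sum_{j<k}|\Gamma_{jk}|$ be less than the weight of $I$ in an interior matrix $R^0$. Then $R^0+\Gamma$ is interior. If $H$ divides $N$, rounding its other weights down to multiples of $H/N$ gives the correlation matrix of binary sequences of length $N$.*

## 3 Cubic Networks with Rank-One Feedback

A *cubic network* on $n$ nodes is a vector field

$$F_i(x)=-x_i^3+(Wx)_i+b_i\,c^Tx+f_i,\qquad W=W^T. \tag{4}$$

An *$\eta$-trajectory* is a continuous, piecewise smooth path with $\|x(0)\|\le\eta$ and $\|\dot x-F(x)\|\le\eta$. An *$\eta$-variation* along it is a path $\Delta$, defined for all large times, with $\|\dot\Delta-DF(x)\Delta\|\le\eta\|\Delta\|$.

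Fix a nearest-neighbour cellular automaton on a ring of $n_0$ sites, together with a set of halting symbols. The automaton *halts* at the first positive step at which site 1 carries a halting symbol. Constants in this section depend on the automaton only, and not on $n_0$ or the initial word.

**Gates.** There are four layers of gates and one further gate, the *relay*, which has index 0. Layers $\mathsf A,\mathsf B,\mathsf C$ have one gate for each site and symbol. Layer $\mathsf D$ has one for each site and triple of symbols.

- A $\mathsf D$ gate is the AND of the three $\mathsf C$ gates that describe its triple.
- An $\mathsf A$ gate is the OR of the $\mathsf D$ gates at its site whose triples produce its symbol.
- Layer $\mathsf B$ copies $\mathsf A$, and $\mathsf C$ copies $\mathsf B$.
- The relay is the OR of the $\mathsf A$ gates of site 1 with non-halting symbols.

Gate $i$ should thus fire when at least $k_i\in\{1,3\}$ of its inputs are on. Write $l\sim i$ if either gate is an input of the other, and let $D\ge5$ be a constant bound on the degrees. Put $w=1/(100D^2)$, $t_*=6/w$, $\nu=10^{-5}/t_*$ and $I_c=2/\sqrt{27}\approx0.385$.

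**Control waveforms.** Take a smooth even bump that equals 1 on $[-0.2,0.2]$, vanishes outside $[-0.4,0.4]$, is monotone on each side, and has slope at most 10. The waveform $g_i(\theta)$ of gate $i$ is a sum of such bumps centred at $\theta=0,\dots,9$. These positions are called *zones*, and the nonzero heights are as follows.

| Zone | Height | Gates |
|---|---|---|
| 0 | $+1$ | the $\mathsf C$ gates of the initial word |
| 0 | $-1$ | all other gates |
| 1 | $-1$ | relay |
| 2 | $-1$ | $\mathsf A,\mathsf D$ |
| 3 | $I_c$ | $\mathsf D$ |
| 4 | $I_c$ | $\mathsf A$ |
| 5 | $-1$ | $\mathsf B,\mathsf D$ |
| 6 | $I_c$ | $\mathsf C$ |
| 7 | $I_c$ | $\mathsf B$ |
| 8 | $-1$ | $\mathsf B,\mathsf C$ |
| 9 | $I_c$ | relay |

Let $\psi$ be the inverse of $u\mapsto u+u^3$. By [14], the shifts and dilations of any continuous nonpolynomial function span a dense set of continuous functions on a compact interval. Apply this to $\psi'$ and integrate. Since there are only six different waveforms, a constant number of functions $\psi_j(\theta)=\psi(a_j\theta+a_j')$ and bounded coefficients $q_{ij}$ suffice to make $q_{i0}+\sum_jq_{ij}\psi_j$ approximate $g_i$ within $w/8$ on $|\theta-5|\le41$, both in value and in derivative.

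**The network.** Let $\Lambda$ be a sufficiently large constant multiple of $n_0$, and consider

$$\begin{aligned}
\dot z_i&=z_i-z_i^3+q_{i0}+\sum_jq_{ij}u_j+w\Big[\sum_{l\sim i}(z_l+1)-2k_i+1\Big],\\
\dot u_j&=\Lambda\,(a_j\theta+a_j'-u_j-u_j^3)+\Lambda^{-1}\sum_iq_{ij}z_i,\\
\dot\theta&=\nu\,(5-\theta-20z_0)-\Lambda^{-2}\theta^3 .
\end{aligned}\tag{5}$$

In the variables $x=(z_i,\sqrt\Lambda\,u_j,\theta/\Lambda)$, every cubic coefficient is $-1$. The coupling matrix is symmetric outside the row and column of the clock $\theta$. Hence (5) has the form (4), with $c$ the unit vector of the clock. Put $P=\Lambda^3$ and $\eta=1/P$, and follow any $\eta$-trajectory.

While $|z_i|\le2$ and $|\theta-5|\le41$, we have $|\dot\theta|\le100\nu$. The second equation then gives $u_j-\psi_j(\theta)=O(e^{-\Lambda t}+\Lambda^{-1})$. Up to time $\Lambda^{-1/2}$, the variables $z$ and $\theta$ move by $O(\Lambda^{-1/2})$. Afterwards,

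$$\dot z_i=z_i-z_i^3+I_i,\qquad \Big|I_i-g_i(\theta)-w\Big[\sum_{l\sim i}(z_l+1)-2k_i+1\Big]\Big|\le\frac w4, \tag{6}$$

and $|\dot\theta/\nu-(5-\theta-20z_0)|\le1/4$. In particular, $|I_i-g_i(\theta)|\le5Dw\le0.01$. The assumed bounds on $z$ and $\theta$ are therefore never left, and $\|x\|\le P$.

**Gate operation.** Call a gate *on* if $z_i>1/\sqrt3$ and *off* if $z_i<-1/\sqrt3$. The local extrema of $z-z^3$ are $\pm I_c$, at $\pm1/\sqrt3$. Three facts follow from (6).

1. An off gate stays off while $I_i<I_c$. An on gate stays on while $I_i>-I_c$.
2. An input of at least $I_c+w/2$ for time $t_*$ turns a gate on. An input of at most $-I_c-w/2$ for time $t_*$ turns it off.
3. An on or off gate whose waveform has vanished for time $t_*$ is within $10Dw$ of $\pm1$.

In time $t_*$, the clock moves by at most $0.001$ and each waveform by at most $0.01$. Crossing a bump of height $-1$ therefore resets a gate.

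Now let an off gate cross a bump of height $I_c$. Suppose that each of its inputs is on or off, and that all its other neighbours are off. By fact 3, the bracket in (6) is at least $0.9$ if the gate should fire, and at most $-0.9$ otherwise. By facts 1 and 2, the gate computes its Boolean function.

**Clock operation.** Zone 0 loads the initial word into $\mathsf C$ and turns all other gates off. For $0\le\theta\le10$, the clock rises at rate at least $\nu/2$ while $z_0\le-0.3$. It falls at rate at least $\nu/2$ while $z_0\ge0.3$.

On the way up, $\mathsf B$ and the relay are off, and zone 2 clears $\mathsf A$ and $\mathsf D$. Zones 3 and 4 then write the next word into $\mathsf A$. Zones 5 to 8 leave $\mathsf A$ intact and end with $\mathsf B,\mathsf C,\mathsf D$ off, whatever happens in zones 6 and 7.

Suppose the new word is non-halting. By fact 2, $z_0$ reaches $-0.3$ before $\theta$ reaches 9. When the relay left the off state, $g_0$ was at least $I_c-0.01$, and it has not decreased since. Thus $I_0>0.35$ for a further time $t_*$. As $z-z^3\ge-0.273$ on $[-0.3,1]$, the relay rises at rate at least $0.07$ until it is on, and the clock reverses.

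On the way down, zones 7 and 6 copy the word from $\mathsf A$ through $\mathsf B$ into $\mathsf C$, and zone 5 clears $\mathsf B$. Zones 4 to 2 do not affect $\mathsf B$ or $\mathsf C$. In zone 1, the preceding argument with signs reversed turns the relay off. The clock rises again without revisiting zone 0, and the cycle repeats. Throughout the cycle, either $|\dot\theta|\ge\nu/2$ or $|\dot z_0|\ge0.07$.

**Halting.** If the new word is halting, the relay stays off and $\theta$ eventually remains above $9.5$. All waveforms vanish there, so every $|z_i|$ stays close to 1. For an $\eta$-variation, expressed in the variables of (5), put

$$e_j=\Delta u_j-\psi_j'(\theta)\Delta\theta,\qquad \mathcal N=\max\{|\Delta\theta|,\;40\|\Delta z\|,\;\sqrt\Lambda\,\|e\|\}.$$

Since $a_j=(1+3\psi_j^2)\psi_j'$ and $u_j-\psi_j=O(1/\Lambda)$, linearizing (5) gives

$$\begin{aligned}
\Delta\dot\theta&=-\nu(\Delta\theta+20\Delta z_0)+O(\mathcal N/\Lambda),\\
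\Delta\dot z_i&=(1-3z_i^2)\Delta z_i+w\sum_{l\sim i}\Delta z_l+\Big(\sum_jq_{ij}\psi_j'\Big)\Delta\theta+O(\mathcal N/\sqrt\Lambda),\\
\dot e_j&=-\Lambda(1+3u_j^2)e_j+O(\mathcal N).
\end{aligned}$$

Here $1-3z_i^2\le-1$ and $|\sum_jq_{ij}\psi_j'|\le w/8$. Whichever term attains the maximum in $\mathcal N$ decreases at rate at least $\nu\mathcal N/4$. This proves the following.

**Proposition 2.** *The network has $n=O(n_0)$ nodes, and its size and coefficients are at most $P=O(n_0^3)$. With $\eta=1/P$, every $\eta$-trajectory satisfies $\|x\|\le P$, and the relay turns on and off once for each non-halting step.*

*If the automaton never halts, then $\|\dot x\|\ge1/P$ at all large times. If it halts, layer $\mathsf A$ retains the final word and every $\eta$-variation decays exponentially.*

## 4 Slow Detector Dynamics

The instances below depend on a small parameter $\delta$, and $\epsilon$ is a fixed power of $\delta$. In Sections 4 to 6, the notation $O(a)$ allows a factor polynomial in $P$, and $o(a)$ means $O(a\delta^{c_0})$ for a constant $c_0>0$. Constants may depend on $\sigma$ and $\omega$.The users consist of *helpers*, which come first in the update order, and $n$ *cells* of a constant size $\ell$. Write $m=(m^H,m^C)$, and $m^i$ for cell $i$. Helper coordinates may carry a common weight between 1 and $\delta^{-3}$ in the maximum norm.

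Let $J$ be a fixed symmetric $\ell\times\ell$ matrix with zero diagonal and spectrum in $[-1,1]$. Its eigenvalue 1 is assumed simple, with eigenvector $\phi\in\{\pm1\}^\ell$. Four conditions are imposed.

**(H1)** For $\|m^C\|\le\sqrt\epsilon$ and every helper state, $\|\partial G^H/\partial m^H\|\le1/2$ and $\partial G^H/\partial m^C=o(1)$.

The helpers therefore have a unique equilibrium given the cells. Let $\mu(x)$ be the state with $m^i=\epsilon x_i\phi$ and helpers at equilibrium.

**(H2)** Within distance $\sqrt\epsilon$ of $\mu(0)$, the first three derivatives of $G$ are $O(1)$. Moreover, $\partial G^C/\partial m^H=o(1)$ and $\partial G^C/\partial m^C=I_n\otimes J+o(1)$.

**(H3)** For a constant $\kappa>0$ and all $\|x\|\le3P$,
$$G^i(\mu(x))-\epsilon x_i\phi=\epsilon^3\big[\kappa F_i(x)\phi+o(1)\big].$$

**(H4)** In the run from $m^0=0$, as long as $\|m^C\|$ has remained at most $\epsilon$, each update in cell $i$ has $G_k=(Jm^i)_k+o(\epsilon)$.

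Consider first the linear part of a stage in one cell. Let $J_L$ be the strictly lower triangular part of $J$ for serial updates, and zero for parallel updates. Put

$$M=(1-\omega)^{-1}I-J_L,\qquad B=I-M^{-1}(I-J),\qquad \pi^T=\frac{\phi^TM}{\phi^TM\phi}.$$

The linear stage is $u\mapsto Bu$, with $B\phi=\phi$ and $\pi^TB=\pi^T$. It lowers $u^T(I-J)u$ by

$$(Bu-u)^T(M+M^T-I+J)(Bu-u).$$

The middle matrix is $\frac{1+\omega}{1-\omega}I$ for serial updates and $\frac{1+\omega}{1-\omega}I+J$ for parallel updates. Both are positive definite. Hence $\phi^TM\phi>0$, the map $B$ is a strict contraction on $\ker\pi^T$ in this energy norm, and the powers of $B$ are bounded.

By (H1), (H2) and implicit differentiation, $D\mu^H=o(\epsilon)$ and $D^j\mu=O(\epsilon^j)$ for $j\le3$. The $o(1)$ term in (H3) therefore has third derivative $O(1)$. Landau's interpolation inequality shows that its first derivative is also $o(1)$ on $\|x\|\le2P$.

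Introduce the coordinates

$$x_i=\pi^Tm^i/\epsilon,\qquad \zeta=\epsilon^{-3}(m-\mu(x)),$$

so that $\pi^T\zeta^i=0$. Keep $x$ frozen during one stage. By (H1), the helper updates leave a helper component of norm at most $\frac{1+\omega}2\|\zeta^H\|+o(\|\zeta\|)$. By (H2) and (H3), the cell updates replace $\zeta^i$ with

$$B\zeta^i+\kappa F_i(x)M^{-1}\phi+o(1+\|\zeta\|).$$

Now apply $\pi^T$ and recompute the coordinates. Since $D\mu^H=o(\epsilon)$, this changes $\zeta^H$ by $o(1+\|\zeta\|)$. For a constant $\rho<1$ and an equivalent norm $\|\cdot\|_*$, the result is

$$x^+=x+\tau\big[F(x)+o(1+\|\zeta\|)\big],\qquad \|\zeta^+\|_*\le\rho\|\zeta\|_*+O(1), \tag{7}$$

where $\tau=\kappa\ell\epsilon^2/(\phi^TM\phi)$.

The run from zero enters this regime. By (H4) and the bounded powers of $B$, the cells remain $o(\epsilon)$ for any constant multiple of $\log(1/\delta)$ stages. Within such a time, (H1) brings the helpers within $o(\epsilon)$ of $\mu^H(0)$, and then (7) reduces $\zeta$ to $O(1)$.

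From that stage on, the linear interpolation of $x^t$ with time step $\tau$ is an $\eta$-trajectory, provided $\delta$ is a small enough inverse power of $P$. Proposition 2 keeps it in the region where (7) holds.

It remains to show that $m^t$ converges exactly when the automaton halts. Suppose it halts. For $\zeta=O(1)$, the $x$-derivative of the scaled residual $\epsilon^{-3}(G-\mathrm{id})(\mu(x)+\epsilon^3\zeta)$ differs by $O(\epsilon)$ from its value at $\zeta=0$. The calculation leading to (7) can therefore be differentiated. The increments $\Delta x,\Delta\zeta$ between consecutive stages satisfy

$$\begin{aligned}
\Delta x^+&=\Delta x+\tau\big[DF(x)\Delta x+o(\|\Delta x\|+\|\Delta\zeta\|)\big],\\
\|\Delta\zeta^+\|_*&\le\rho\|\Delta\zeta\|_*+P_1\|\Delta x\|,
\end{aligned}$$

with $P_1=O(1)$.

The cone $\|\Delta\zeta\|_*\le2P_1\|\Delta x\|/(1-\rho)$ is forward invariant. Outside it, $\|\Delta\zeta\|_*$ shrinks by the factor $(1+\rho)/2$ and dominates $\|\Delta x\|$. Inside it, the interpolation of $\Delta x$ is an $\eta$-variation. In both cases the increments decay exponentially, so $m^t$ converges. If the automaton never halts, Proposition 2 gives $\|\Delta x\|\ge\tau/P$ at all large stages.

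**Proposition 3.** *Assume (H1)–(H4), with $\delta$ at most a sufficiently high fixed power of $1/P$. After an initial transient, $m^i=\epsilon x_i\phi+O(\epsilon^3)$ along an $\eta$-trajectory. If the automaton halts, $m^t$ converges. Otherwise, $\liminf_t\|m^{t+1}-m^t\|>0$.*

## 5 Probabilistic Data Association Detection

Define

$$\hat d=(\sigma^2I+VR)^{-1}(Vy+\sigma^2m),\qquad \gamma_k=s_k^TC_k^{-1}s_k.$$

The vector $e=(\sigma^2I+SVS^T)^{-1}(r-Sm)$ satisfies $\hat d=m+VS^Te$ and $r-S\hat d=\sigma^2e$. It also satisfies $C_ke=r-\sum_{j\ne k}s_jm_j-s_k\hat d_k$. Thus (1) gives

$$h_k=\sigma^{-2}(y-R\hat d)_k+\gamma_k\hat d_k,\qquad (1+v_k\gamma_k)\hat d_k=m_k+v_kh_k. \tag{8}$$

By the matrix inversion lemma,

$$(1+v_k\gamma_k)^{-1}=\big[\sigma^2(\sigma^2I+VR)^{-1}\big]_{kk}. \tag{9}$$

**The cell.** Choose $0<\lambda_1<\min\{\sigma^2/9,(1-\sigma^2)/2\}$, a large even $\ell\ge8$, and a sign vector $\phi\perp\mathbf 1$. Set

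$$R^c=\lambda_1I+(1-\lambda_1)\Big[\vartheta\,\frac{\ell I-\phi\phi^T}{\ell-1}+(1-\vartheta)\mathbf 1\mathbf 1^T\Big].$$

This matrix is interior, because $(\ell I-\phi\phi^T)/(\ell-1)$ is the average of $\xi\xi^T$ over sign vectors $\xi\perp\phi$. Its eigenvalues are $\lambda_1$ on $\phi$, a value $\lambda_2$ on $\mathbf 1$, and a value $\lambda_0$ of multiplicity $\ell-2$. For $0<\vartheta<1$, they satisfy $\lambda_1<\lambda_0<\lambda_2$.

Put $\beta_j(v)=\sigma^2/(\sigma^2+v\lambda_j)$, and let a bar denote the average over eigenvalues with multiplicity. For an isolated cell with $m=t\phi$ and $y=y_0\phi$, equations (8) and (9) give

$$h=\Big[\frac tv\Big(\frac{\beta_1(v)}{\bar\beta(v)}-1\Big)+\frac{\beta_1(v)}{\bar\beta(v)}\frac{y_0}{\sigma^2}\Big]\phi,\qquad v=1-t^2. \tag{10}$$

From here on, $\beta_j$ means $\beta_j(1)$. At $\vartheta=0$, the ratio $\beta_1/\bar\beta$ is below $\ell/(\ell-1)<2$. At $\vartheta=1$, it tends to $(1+\sigma^2)/(\lambda_1+\sigma^2)>2$ as $\ell$ grows. Fix $\ell$ and $\vartheta\in(0,1)$ so that the ratio equals 2. Its $\vartheta$-derivative is nonzero, because the trace of $R^c$ is constant and $\beta_0\ne\beta_2$.

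The Jacobian at the origin is $J=\bar\beta^{-1}\sigma^2(\sigma^2I+R^c)^{-1}-I$. It has zero diagonal and $J\phi=\phi$. Since $(\ell-2)\beta_0+\beta_2=(\ell-2)\bar\beta$, we have $\beta_2<\beta_0<\bar\beta$. The other eigenvalues of $J$ thus lie in $(-1,0)$, and $\overline{\beta^2}\le\bar\beta^2(1+2/\ell)$.

Expanding (10) with $\beta_j'(1)=-\beta_j(1-\beta_j)$ yields

$$G-m=\Big[-\kappa t^3+\frac{2y_0}{\sigma^2}+O(t^5+t^2|y_0|+y_0^2)\Big]\phi, \tag{11}$$

where, as $\beta_1>0.9$ and $\ell\ge8$,

$$\kappa=2\beta_1-2\overline{\beta^2}/\bar\beta-\tfrac23\ \ge\ \beta_1(1-2/\ell)-\tfrac23\ >\ 0.$$

**The helper pair.** Consider two isolated users with a small correlation $\varrho$. For bounded $y$, their map $G$ has Lipschitz constant $O(\varrho)$ and a unique equilibrium. Let $\chi$ be the derivative of the equilibrium value of $\hat d$ with respect to $y$. We show that $\chi$ can be non-symmetric.

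Parametrize the equilibria by $(h_1,h_2)$. With $m=\tanh h$ and $v=1-m^2$, define

$$a(h)=\frac v{\sigma^2+v},\qquad p(h)=\frac{\sigma^2(m+vh)}{\sigma^2+v}.$$

Then $\sigma^2\gamma_1=1-\varrho^2a(h_2)$, and (8) gives

$$\hat d_1=\frac{p(h_1)}{1-\varrho^2a(h_1)a(h_2)},\qquad y_1=\sigma^2h_1+\varrho\hat d_2+\varrho^2a(h_2)\hat d_1,$$

and symmetrically for user 2. Put $q=p\,(p'-\sigma^2a)$. The terms linear in $\varrho$ cancel in the following sum of Jacobian determinants:

$$(\chi_{21}-\chi_{12})\det\frac{\partial y}{\partial h}=\sum_{k=1}^2\frac{\partial(\hat d_k,y_k)}{\partial(h_1,h_2)}=\varrho^2\big[q(h_1)a'(h_2)-q(h_2)a'(h_1)\big]+O(\varrho^4).$$

As $h\to\infty$, we have $q\sim-2vh$ and $a'\sim-2v/\sigma^2$. The bracket is therefore nonzero for some rational $h_1,h_2$. Fix these, and a rational $\varrho>0$ so small that $\chi_{12}\ne\chi_{21}$ and the Lipschitz constant is at most $1/4$. Denote the resulting input by $y^H$.

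**The instance.** Take $\epsilon=\delta$ and unit helper weight. Use two mutually uncorrelated helper pairs, with inputs $y^H$ and $-y^H$. The remaining parameters, all $O(1)$, enter as follows.

- Cell $i$ has parameter $\vartheta+\epsilon^2\vartheta_i$ and input $\epsilon^3f_i'\phi$.
- The correlation block of cells $i\ne j$ is $\epsilon^2U_{ij}\phi\phi^T$, where $U$ is symmetric with zero diagonal.
- The block between cell $i$ and either pair is $\epsilon\phi E_i$, where $E_i$ is row $i$ of an $n\times2$ matrix $E$.

The matrix $R$ is an $O(\epsilon)$ perturbation of a positive definite, block-diagonal, interior matrix. Conditions (H1) and (H2) follow.

Two observations reduce the other conditions to isolated blocks. First, the equations for $\hat d$ in a block are those of the isolated block, with the contribution of the other blocks to $R\hat d$ subtracted from $y$. Second, eliminating the other blocks in (9) by a Schur complement changes each $\gamma_k$ by $O(\epsilon^2)$.

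When the cells are $O(\epsilon)$, so are their values of $\hat d$. Each pair is then perturbed by $O(\epsilon^2)$ and, by contraction, stays within $O(\epsilon^2)$ of its isolated run. The isolated runs of the two pairs are negatives of each other. Their outputs therefore satisfy $\hat d^++\hat d^-=O(\epsilon^2)$ whenever a cell is updated, and the effective input of each cell is $O(\epsilon^3)$. This proves (H4).

The same bounds hold at $\mu(x)$, so $\hat d^{\,j}=\epsilon\beta_1x_j\phi+O(\epsilon^3)$ in cell $j$. The pairs have effective inputs $\pm y^H-\epsilon^2\ell\beta_1E^Tx+O(\epsilon^4)$, and the shifts in their $\gamma_k$ agree up to $O(\epsilon^3)$. For a given shift, the equilibrium output is an odd function of the input. Hence

$$\hat d^++\hat d^-=-2\epsilon^2\ell\beta_1\chi E^Tx+O(\epsilon^3).$$

In cell $i$, the Schur correction is, up to $O(\epsilon^3)$, equal to $\epsilon^2\phi\phi^T$ times a fixed quadratic form in $E_i$. All its $\gamma_k$ thus shift by the same amount $\epsilon^2Q(E_i)+O(\epsilon^3)$, for a fixed quadratic form $Q$. By (8) and (11), the residual of the cell is $\epsilon^3\phi$ times

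$$-\kappa x_i^3+\frac2{\sigma^2}\Big[f_i'+\ell\beta_1\big((2E\chi E^T-U)x\big)_i\Big]+\big[\kappa'\vartheta_i+\beta_1Q(E_i)\big]x_i,$$

up to $O(\epsilon^4)$. Here $\kappa'=\partial_\vartheta(\beta_1/\bar\beta)\ne0$.

Since $\chi_{12}\ne\chi_{21}$, suitable multiples of $b$ and $c$ as the columns of $E$ reproduce the antisymmetric part of $\kappa(W+bc^T)$. Then $U$ fixes the symmetric off-diagonal part, the $\vartheta_i$ fix the diagonal, and $f'$ fixes the constant term. This proves (H3).

Finally, Lemma 1 realizes $R$ within $O(\epsilon^5)$ when $N\ge\epsilon^{-5}$ is a power of four. Neither this rounding nor a change of $y$ by at most $\epsilon^4$ affects (H1)–(H4).

## 6 Simplified Probabilistic Data Association Detection

In (2), the only non-symmetric coupling passes through $T$. Its strength $1/N$ is also the order of the spacing between attainable correlations. Many helpers are used to separate these two scales.

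Let $\delta$ be an inverse power of two, and set

$$L=\delta^{-6},\qquad N=\delta^{-18},\qquad \epsilon=\delta^8.$$

Each cell has two users, with $\phi=(1,1)^T$ and $J_{12}=1$. There are three types of helpers and $L$ helpers of each type. They are mutually orthogonal and carry the weight $\sqrt L=\delta^{-3}$.

The functions $m$, $vh$ and $vm$ of $h$, where $m=\tanh h$ and $v=1-m^2$, are linearly independent, as their behaviour at infinity shows. Choose three rational values $h_a$ on which they remain independent, and write $m_a,v_a$ accordingly. Define an $n\times3$ matrix $E$ by

$$\sum_aE_{ia}m_a=0,\qquad \sum_aE_{ia}v_ah_a=\frac{\sigma^6b_i}{12},\qquad \sum_aE_{ia}v_am_a=c_i. \tag{12}$$

Round $E$ by $O(\delta^{10})$ as required below, and use the rounded matrix from now on. Put

$$T_0=\sigma^2+\frac{2n+L\sum_av_a}N,\qquad U=-T_0I+\frac{2\delta^4}{T_0}E\,\mathrm{diag}(v_a)E^T-\frac{\epsilon^2T_0}3W.$$

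The instance is specified as follows.

- The correlation within cell $i$ is $U_{ii}$, and that between users of cells $i\ne j$ is $U_{ij}/2$. Errors $O(1/N)$ are allowed in these entries.
- Each user of cell $i$ has correlation exactly $\delta^5E_{ia}$ with each helper of type $a$.
- Helpers of type $a$ have input $T_0h_a$.
- Users of cell $i$ have input $\delta^{-1}\sum_aE_{ia}m_a+\epsilon^3T_0f_i/3$.

**Binary sequences.** Reserve a fraction $2^{-j_0}<1-\sigma^2$ of the chips, with $j_0$ constant. By Lemma 1, choose sign sequences of length $2^{-j_0}N/L$ for the $2n$ cell users and the three types. Their inner products are to be $\delta^{-10}E_{ia}$ between the users of cell $i$ and type $a$, and zero otherwise. This is the step that rounds $E$.

Take the Kronecker product of each cell sequence with $\mathbf 1_L$. Take the product of each type sequence with the $L$ rows of a Hadamard matrix whose row sums are $\sqrt L$, such as a Kronecker power of $\mathbf 1_4\mathbf 1_4^T-2I$. The cell–helper correlations are then $\delta^{-10}E_{ia}\sqrt L/N=\delta^5E_{ia}$, and these chips contribute to no other cross-correlation.

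On the remaining chips, give the helpers orthogonal sequences tensored with $(1,1)$, and give the cell users sequences tensored with $(1,-1)$. The two groups are orthogonal there. Since $\sigma^2<1-2^{-j_0}$, Lemma 1 applied to the $2n$ cell users supplies their correlations within $O(1/N)$.

The cell–helper block has spectral norm $O(\delta^2)$, even after taking absolute values. Thus $R$ is positive definite and $\||R|\|_2\le2$, where $|R|$ is the entrywise absolute value.

**Verification.** On the whole cube, $T=T_0+O(\delta^{12})$. In the weighted norm, the helper–helper Jacobian is $O(\delta^{12})$ and the two cross Jacobians are $O(\delta^2)$. Near $\mu(0)$, the cell statistics are $o(1)$, the cell Jacobian is $I_n\otimes J+o(1)$, and higher derivatives are $O(1)$. This gives (H1) and (H2).

While the cells are at most $\epsilon$, a helper of type $a$ equals $(1-\omega^t)m_a+O(\delta^{12})$ after $t$ updates. By the first condition in (12), the input and the helpers together contribute $O(\delta^{-1}\delta^{10})=o(\epsilon)$ to each cell statistic. This gives (H4).

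At $\mu(x)$, uniqueness shows that helpers of type $a$ share one value $\tilde m_a$. Put $\xi_a=2\epsilon\delta^5(E^Tx)_a=O(\delta^{13})$. The equilibrium equations are

$$\tilde m_a=\tanh\frac{T_0h_a-\xi_a}T,\qquad T-T_0=-\delta^{12}\sum_a(\tilde m_a^2-m_a^2)-2\delta^{34}\|x\|_2^2.$$

Contraction gives $\tilde m_a-m_a=O(\delta^{13})$, so $T-T_0=O(\delta^{25})$. Taylor expansion then yields

$$\begin{aligned}
\tilde m_a-m_a&=-\frac{v_a}{T_0}\big[\xi_a+h_a(T-T_0)\big]+O(\delta^{26}),\\
T-T_0&=\frac{2\delta^{12}}{T_0}\sum_am_av_a\xi_a+O(\delta^{34}).
\end{aligned}$$

For either user of cell $i$, the numerator in (2) is

$$\frac{\epsilon^3T_0f_i}3-\epsilon(Ux)_i-\delta^{-1}\sum_aE_{ia}(\tilde m_a-m_a)+O(\delta^{26}).$$

The terms in $\xi_a$ cancel the middle term of $U$. By (12), the term in $T-T_0$ contributes $\epsilon^3T_0b_ic^Tx/3+o(\epsilon^3)$. All remaining errors are $O(\delta^{25})$, while $\epsilon^3=\delta^{24}$. Consequently,

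$$h_k=\epsilon x_i+\frac{\epsilon^3}3\big[(Wx)_i+b_ic^Tx+f_i\big]+o(\epsilon^3).$$

Applying the hyperbolic tangent proves (H3) with $\kappa=1/3$. As before, a change of $y$ by at most $\epsilon^4$ affects none of the four conditions.

## 7 Worst-Case Convergence Analysis

Propositions 2 and 3 now apply to both detectors, with $1/\delta$, $K$ and $N$ polynomial in $n_0$. Decreasing $\delta$ makes the load as small as desired. Each user of the relay cell changes its decision at least twice per non-halting step. Three choices of automaton complete the argument.

First, an automaton that never halts gives endless oscillation. The tolerance on $y$ gives an open set of received vectors.

Second, a binary counter gives a convergent run with $2^{\Omega(n_0)}$ decision changes. For the full PDA, $K=O(n_0)$.

Third, a fixed deterministic linear-space Turing machine decides the PSPACE-complete language of true quantified Boolean formulas [15]. Let it finish at site 1, and encode its tape, head and state as a cellular automaton. If only acceptance is declared halting, the detector converges exactly on true formulas. If rejection is also declared halting, the detector always converges, and one cell of layer $\mathsf A$ holds the answer.

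For rational $\sigma^2$, all parameters can be computed to the required inverse-polynomial accuracy in polynomial time. The tolerance on $y$ allows a rational $r$. This proves the main result.

**Theorem 4.** *Fix $0<\sigma^2<1$, a load bound $\alpha_0>0$, and detector (1) or (2). Fix either the serial schedule with $0\le\omega<1$ or the parallel schedule with $0<\omega<1$. The following hold with binary spreading, positive definite $R$, load at most $\alpha_0$, uniform priors and $m^0=0$.*

1. *There are a matrix $S$ and a nonempty open set of received vectors for which some decision changes infinitely often and $\liminf_t\|m^{t+1}-m^t\|>0$.*
2. *There are arbitrarily large convergent instances, with $N$ polynomial in $K$, in which some decision changes $2^{\Omega(K)}$ times for detector (1), and $2^{K^{\Omega(1)}}$ times for detector (2).*
3. *For rational $\sigma^2$, deciding from $(S,r)$ whether $m^t$ converges is PSPACE-hard. So is finding the sign of a specified coordinate of the limit, under the promise that the limit exists and that this coordinate is nonzero.*

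*For detector (2), all these instances satisfy $\||R|\|_2\le2$.*

For the full PDA, the received vector need not be chosen adversarially. Take the Kronecker product of the matrix in part 1 with a normalized Hadamard matrix. The detector then splits into independent copies. Under the channel of Section 2, the matched filter outputs of the copies are independent and have a common, everywhere positive density. Each copy therefore oscillates with a fixed positive probability.

**Corollary 5.** *Under the assumptions of Theorem 4, there are arbitrarily large binary spreading matrices of one fixed positive load for which the PDA detector (1) converges with probability at most $e^{-\Omega(K)}$ over the data and the noise.*

## 8 Convergence Guarantees

Two guarantees for the serial simplified detector show which features the construction needs. Let $\Psi(u)=\int_0^u\operatorname{artanh}$, so that $\Psi\ge0$ and $\Psi''\ge1$. Define

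$$\mathcal F_T(m)=\tfrac12m^T(R-I)m-y^Tm+T\sum_k\Psi(m_k).$$

Suppose first that $T(m)$ in (2) is replaced by its running minimum. Then the classical energy argument of [6, 7] applies. Each update moves towards the coordinate minimizer and lowers $\mathcal F_T$ by at least $\sigma^2(\Delta m_k)^2/2$. Lowering $T$ cannot raise $\mathcal F_T$. Since $\mathcal F_T(0)=0$ and $\mathcal F_T\ge-K/2-\|y\|_1$,

$$\sum_t\|m^{t+1}-m^t\|_2^2\le\frac{K+2\|y\|_1}{\sigma^2}. \tag{13}$$

The same sum is infinite in part 1 of Theorem 4. Increases of the variance estimate are thus essential to the oscillation.

Now keep (2) unchanged, and let $\sigma^2>1$. Brouwer's theorem gives a fixed point $m^*$. Put $T^*=T(m^*)$. The function $\mathcal F=\mathcal F_{T^*}$ is $(\sigma^2-1)$-strongly convex and is minimized at $m^*$.

Consider a stage that starts at $m$. Let $p_k$ and $T_k$ be the numerator and denominator used for user $k$, and put

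$$\hat m_k=\tanh(p_k/T^*),\qquad X=\|m-\hat m\|_2,\qquad Y=\sqrt K\max_k|T_k-T^*|.$$

As a function of coordinate $k$, the energy is $\varphi(u)=T^*\Psi(u)-p_ku$ plus a constant. For $T\ge1$ and $h=p_k/T$,

$$|\partial_T\tanh h|\le1,\qquad |\partial_T\varphi(\tanh h)|=|T-T^*|\,\frac{h^2\operatorname{sech}^2h}{T}\le|T-T^*|.$$

The second bound and the strong convexity of $\varphi$ show that the stage lowers $\mathcal F$ by at least $(1-\omega)(X^2-Y^2)/2$.

By the first bound, every state within the stage differs from $\hat m$ by at most $|m_j-\hat m_j|+Y/\sqrt K$ in coordinate $j$. Hence $\|\nabla\mathcal F(\hat m)\|_2\le\||R|\|_2(X+Y)$. Every such state is therefore within Euclidean distance $C_1(X+Y)$ of $m^*$, where $C_1=1+\||R|\|_2/(\sigma^2-1)$.

The definition of $T$ now gives $Y\le2\alpha C_1(X+Y)$. If $6\alpha C_1\le1$, then $Y\le X/2$. Since $\mathcal F$ is bounded below, $X\to0$, and so $m^t\to m^*$.

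**Theorem 6.** *Suppose that $\sigma^2>1$ and*
$$\alpha\le\frac{\sigma^2-1}{6\,(\sigma^2-1+\||R|\|_2)}.$$
*Then the serial simplified PDA detector converges for every received vector and every $0\le\omega<1$.*

Within the class $\||R|\|_2\le2$, a sufficiently light load therefore guarantees convergence when $\sigma^2>1$. By Theorem 4, no load bound does so when $0<\sigma^2<1$.

## 9 Conclusions

The convergence observed in [1] cannot be turned into a general theorem for either PDA detector. For $0<\sigma^2<1$, neither serial updating, weighting nor a light load prevents oscillation on suitably designed binary sequences. Runs that converge can be exponentially long, and their decisions are PSPACE-hard to predict.

For the serial simplified detector, the noise threshold is sharp at light load and bounded correlation norm. Keeping the variance estimate from increasing gives the stage bound (13) at every positive noise level. It remains open whether the full PDA can oscillate for $\sigma^2\ge1$, and whether either serial detector converges with high probability under dense random spreading at the operating points of [1].
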